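# Asymptotic equivalence of monotone density estimators without overlap: a sharp condition for two biased samples and a counterexample for three

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we study $s$-sample biased sampling models in which the samples come from disjoint strata that partition $[0,1]$, so that the unconstrained model is not identifiable. The density is positive with a continuous negative derivative, and each weight is a continuous positive function restricted to its stratum. We find the local minimax rate for the distribution function. We also show that a locally uniformly cube-root consistent density estimator can be asymptotically equivalent to the Grenander-type estimator with known normalizing constants if and only if no nontrivial union of strata is, up to a null set, a finite union of intervals. For two strata that are not separated by a single point, the nonparametric maximum likelihood estimator (NPMLE) has this property exactly under that condition. For three strata it need not. We give an example in which the NPMLE has an asymptotic bias of order $n^{-1/3}$, while a Grenander-type estimator with estimated constants has none.

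**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic equivalence, least concave majorant, minimax lower bound, shape-constrained estimation, $s$-sample biased sampling, stratified sampling.

**Contents**

1. Introduction
2. Setting and notation
3. Lower bounds and a Grenander-type estimator $\tilde g_n$
4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$
5. Tightness and convergence of the local processes
6. A counterexample with three samples
7. Discussion

A. Proofs of auxiliary lemmas

## 1. Introduction

Several biased samples are often pooled to recover a distribution that cannot be sampled directly. In the model of [18], one observes independent variables $X_{ij}$, $i=1,\dots,s$, $j=1,\dots,n_i$, where $s\ge2$ and $X_{ij}$ has density
$$f_i\triangleq w_ig_0/W_i,\qquad W_i\triangleq\int w_ig_0 .$$
The weights $w_i$ are known but the constants $W_i$ are not, so the samples have to be calibrated against one another. Without assumptions on $g_0$, this requires overlap: the graph that joins $i$ and $j$ when $\int w_iw_jg_0>0$ must be connected [5, 18].

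When $g_0$ is decreasing, the NPMLE $\hat g_n$ maximizes
$$L_n(g)\triangleq\prod_{i=1}^s\prod_{j=1}^{n_i}\frac{g(X_{ij})}{\int w_ig}$$
over decreasing densities. Let $n\triangleq\sum n_i$ and $n_i/n\to\lambda_i$. Under regularity conditions, Chan, Ling, Sit and Yam [2] proved that
$$n^{1/3}[\hat g_n(t_0)-g_0(t_0)]\xrightarrow{d}\left|\frac{4g_0(t_0)g_0'(t_0)}{\sum_i\lambda_iw_i(t_0)/W_i}\right|^{1/3}\mathbb Y. \tag{1.1}$$
Here $\mathbb Y\triangleq\arg\max_t\{B(t)-t^2\}$, and $B$ is a standard two-sided Brownian motion. In [3] they showed that $\hat g_n(t_0)$ is within $o_p(n^{-1/3})$ of the slope of the least concave majorant of the unconstrained NPMLE. Such equivalences had been found earlier under censoring [10] and in the Cox model [12]. In [3], every weight is bounded away from zero. The ratios $W_i/W_j$ are then estimable at rate $n^{-1/2}$, and both estimators behave as if these ratios were known.

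Our goal is to determine how far these conclusions extend when there is no overlap at all. We let the supports of the $w_i$, called strata, partition $[0,1]$. The graph then has no edges, and the samples can be calibrated only through the shape or smoothness of $g_0$. Under Assumption 1 below, we obtain three results.

First, we find the local minimax rate for the distribution function. A locally uniformly $n^{1/3}$-consistent density estimator can behave as if the $W_i$ were known if and only if every nontrivial union of strata has infinite perimeter. In that case a suitable Grenander-type estimator does so (Theorem 3.1).

Second, for two samples the NPMLE does so whenever this lower bound allows it. No further condition on the strata is needed (Theorem 4.1).

Third, the last statement is false for three samples. If dyadic intervals are assigned cyclically to three strata, the limit of the NPMLE is in general a shifted version of (1.1). We identify the shift and determine when it vanishes (Theorem 6.1).

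The difference between two and three samples comes from the bias of a weighted Grenander estimator. Near the boundaries of the strata, the problem resembles isotonic regression with a merely Lipschitz mean. There the bias can be comparable to the stochastic error, up to logarithmic factors [4]. We show that in the Gaussian limit the bias cancels when integrated against either of two measures. These two identities make the likelihood equations asymptotically unbiased for two strata, but do not suffice for three.

One of the identities adapts Pimentel's argument [14], which perturbs an expected maximum and uses translation invariance, to a drift that is not a parabola. We combine it with the switch relation of [7] and the exchange of areas used in [8]. Linear functionals of the Grenander estimator are studied on the scale $n^{-1/2}$ in [11, 16], while here a smaller scale is generally needed. Calibration across a boundary is familiar from regression discontinuity designs [13], where many thresholds can also be pooled [1]. The partly linear monotone model of [9] is related as well, but its covariate cannot be a function of the ordered variable, as the stratum label is here.

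Section 2 introduces the model. Section 3 gives the lower bounds and an estimator that attains them. Section 4 treats the NPMLE, using the local results of Section 5. The counterexample is in Section 6, and Section 7 lists what remains open.

## 2. Setting and notation

**Assumption 1.**

(i) The density $g_0$ is continuously differentiable on its support $[0,1]$, with $g_0>0$ and $g_0'<0$ there.

(ii) $w_i=v_i1_{A_i}$, where $A_1,\dots,A_s$ is a Borel partition of $[0,1]$ into sets of positive measure, and each $v_i$ is continuous and positive on $[0,1]$.

(iii) $\lambda_{ni}\triangleq n_i/n\to\lambda_i>0$ for each $i$.

The case $v_i\equiv1$ is stratified sampling with unknown stratum probabilities. Let $G_0$ be the distribution function of $g_0$, and let $\mathbb F_{i,n_i}$ be the empirical distribution function of sample $i$. Put
$$h\triangleq n^{-1/3},\quad \mathbb F_n\triangleq\sum_i\lambda_{ni}\mathbb F_{i,n_i},\quad \rho_n\triangleq\sum_i\frac{\lambda_{ni}w_i}{W_i},\quad \alpha_i\triangleq\frac{\lambda_iv_i}{W_i},\quad p_i\triangleq\int_{A_i}g_0 .$$
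Then $\bar F_n\triangleq\mathbb E\mathbb F_n$ has density $\rho_ng_0$. Decreasing densities are taken left-continuous on $(0,1]$. By $\hat g_n$ we mean any measurable choice of a maximizer of $L_n$, defined arbitrarily if none exists.

Fix $0<\varepsilon_0<\min_x\{g_0(x)\wedge|g_0'(x)|\}$. Let $\mathcal N$ be the set of densities $g\in C^1[0,1]$ with $\|g-g_0\|_\infty+\|g'-g_0'\|_\infty\le\varepsilon_0$. A statement holds *uniformly on* $\mathcal N$ if it holds uniformly when $g_0$ is replaced throughout by $g\in\mathcal N$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

For $q\in(0,\infty)^s$, let $\mathbb G_{n,q}$ be the distribution function proportional to
$$t\mapsto\sum_iq_i\int_0^tv_i^{-1}\,d\mathbb F_{i,n_i}.$$
Each $\mathbb G_{n,q}$ reproduces all $s$ empirical distributions, so each is an unconstrained NPMLE. Let $\tilde g_{n,q}$ be the left slope of its least concave majorant. The choice $q=W\triangleq(W_1,\dots,W_s)$ gives the oracle $\tilde g_n^\circ$. Note that $\mathbb G_{n,W}=\mathbb H_n/\mathbb H_n(1)$, where $\mathbb H_n(t)\triangleq\int_0^t\rho_n^{-1}d\mathbb F_n$ has mean $G_0(t)$.

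A point $t_0\in A_i\cap(0,1)$ is *regular* if it is a Lebesgue density point of $A_i$. Almost every point is regular. An estimator $\check g_n$ has the *oracle property* at $t_0$ if, under $g_0$,
$$n^{1/3}[\check g_n(t_0)-\tilde g_n^\circ(t_0)]\xrightarrow{\mathbb P}0 .$$
At a regular point this implies the limit law (1.1), by Lemma 4.5.

A *cut* is a set $A_I\triangleq\bigcup_{i\in I}A_i$ with $\emptyset\ne I\subsetneq\{1,\dots,s\}$. Suppose that $A$ is, up to a null set, a finite union of disjoint nondegenerate closed intervals. Then its perimeter $\operatorname{Per}(A)$ is the number of their endpoints in $(0,1)$. Otherwise $\operatorname{Per}(A)=\infty$. With $A^c\triangleq[0,1]\setminus A$ and $|\cdot|$ denoting Lebesgue measure, define
$$\omega_A(\delta)\triangleq\delta^{-1}\big|\{(x,y)\in A\times A^c:|x-y|<\delta\}\big|,$$
$$\omega(\delta)\triangleq\min_I\omega_{A_I}(\delta),\qquad \nu\triangleq\min_I\operatorname{Per}(A_I).$$
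The following facts are proved in the Appendix.

**Lemma 2.1.** *Let $A$ be a cut, let $\psi=1_A$, and let $\delta\le1/2$.*

(a) *We have $\omega_A(2\delta)\le2\omega_A(\delta)$. As $\delta\to0$, $\omega_A(\delta)\to0$ and $\omega_A(\delta)/\delta\to\operatorname{Per}(A)/2$.*

(b) *There is $\psi_\delta\in C^1[0,1]$ such that $\psi_\delta(x)$ is a weighted average of $\psi$ over $(x-\delta,x+\delta)\cap[0,1]$, and*
$$|\psi_\delta'|\le C/\delta,\qquad \int|\psi-\psi_\delta|+\delta\int|\psi_\delta'|\le C\omega_A(\delta).$$

(c) *If $\operatorname{Per}(A)\ge2$ and $R$ is fixed, then for all small $\delta$ the set*
$$P(\delta,R)\triangleq\{(x,y)\in A\times A^c:\ R\delta\le x<y\le1-R\delta,\ y-x<\delta\}$$
*has area at least $\delta\omega_A(\delta)/5$.*

The function $\delta^2\omega(\delta)$ is continuous and strictly increasing. We define $\delta_n$ by
$$n\delta_n^2\,\omega(\delta_n)=1 .$$
By Lemma 2.1(a), $n^{1/2}\delta_n\to\infty$ and $n^{1/3}\delta_n\to(2/\nu)^{1/3}$. In particular, $\delta_n=o(n^{-1/3})$ if and only if $\nu=\infty$.

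For example, let $A_i=\{x:\lfloor x^{-\tau}\rfloor\equiv i \bmod s\}$ with $\tau>0$. Then $\omega(\delta)\asymp\sum_k\min(\delta,k^{-1-1/\tau})\asymp\delta^{1/(1+\tau)}$, so $\delta_n\asymp n^{-(1+\tau)/(3+2\tau)}$. Thus every exponent strictly between $1/3$ and $1/2$ occurs.

## 3. Lower bounds and a Grenander-type estimator $\tilde g_n$

We select an unconstrained NPMLE by comparing the samples where their strata are close. With $\delta=\delta_n$, put
$$k_j(x)\triangleq\frac{|A_j\cap(x-\delta,x+\delta)|}{\delta},\qquad \omega_{ij}\triangleq\int_{A_i}k_j,\qquad U_{ij}\triangleq\int\frac{k_j}{v_i}\,d\mathbb F_{i,n_i}.$$
Since $\omega_{A_I}(\delta)=\sum_{i\in I,j\notin I}\omega_{ij}$, the pairs with $\omega_{ij}\ge\omega(\delta)/s^2$ form a connected graph. Choose a spanning tree. Define $\hat q$ by $\hat q_s=1$ and $\hat q_i/\hat q_j=U_{ji}/U_{ij}$ along its edges, taking $\hat q\equiv1$ if one of these statistics is zero. Our Grenander-type estimator is $\tilde g_n\triangleq\tilde g_{n,\hat q}$.

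**Theorem 3.1.** *Suppose that Assumption 1 holds and that $t_0$ is regular.*

(a) *Uniformly on $\mathcal N$, $\|\mathbb G_{n,\hat q}-G_0\|_\infty=O_p(\delta_n)$. Conversely, there is $c>0$ such that every sequence of estimators $\check G_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal N}\mathbb P_g\big(\|\check G_n-G\|_\infty\ge c\delta_n\big)\ge1/4,$$
*where $G$ is the distribution function of $g$.*

(b) *The estimator $\tilde g_n(t_0)$ is $n^{1/3}$-consistent uniformly on $\mathcal N$, and it has the oracle property if $\nu=\infty$. If $\nu<\infty$, no estimator that is $n^{1/3}$-consistent at $t_0$ uniformly on $\mathcal N$ has the oracle property at $t_0$.*

*Proof.* We begin with the upper bounds. Let $\{i,j\}$ be an edge of the tree. The numbers $W_i\mathbb EU_{ij}$ and $W_j\mathbb EU_{ji}$ are the integrals of $g_0(x)/\delta$ and $g_0(y)/\delta$ over $\{(x,y)\in A_i\times A_j:|x-y|<\delta\}$. They are of order $\omega_{ij}$, and their ratio is $1+O(\delta_n)$.

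Since $k_j\le2$, we have $\operatorname{Var}U_{ij}\le C\omega_{ij}/n$. The relative standard deviation of $U_{ij}$ is therefore at most $C(n\omega_{ij})^{-1/2}\le C\delta_n$. Hence $\hat q_i=(W_i/W_s)(1+O_p(\delta_n))$.

It follows that the ratios of corresponding atoms of $\mathbb G_{n,\hat q}$ and $\mathbb G_{n,W}$ are simultaneously $1+O_p(\delta_n)$. The same holds for the distribution functions and, by the min–max formula, for the slopes of their majorants. Also, $\|\mathbb G_{n,W}-G_0\|_\infty=O_p(n^{-1/2})$ by (5.1), and $\tilde g_n^\circ(t_0)-g_0(t_0)=O_p(h)$ by (5.3). All these bounds are uniform on $\mathcal N$. This proves the positive assertions in (a) and (b).

For the lower bounds, let $A$ be a cut, $\psi=1_A$ and $p=\int_Ag_0$. Let $g_\delta$ be the density proportional to $g_0\exp(\eta\delta\psi_\delta)$. If $\eta>0$ is small enough, then $g_\delta\in\mathcal N$ for all $\delta\le1/2$. As $\delta\to0$,
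$$g_\delta=g_0\{1+\eta\delta(\psi_\delta-p)+o(\delta)\}\quad\text{uniformly on }[0,1]. \tag{3.1}$$
Because $\psi$ is constant on each stratum, sample $i$ has under $g_\delta$ the density
$$f_{i,\delta}\propto f_i\exp\{\eta\delta(\psi_\delta-\psi)\}. \tag{3.2}$$
By Lemma 2.1(b), its $\chi^2$-divergence from $f_i$ is at most $C\eta^2\delta^2\omega_A(\delta)$. Consequently,
$$\mathbb E_{g_0}(d\mathbb P_{g_\delta}/d\mathbb P_{g_0})^2\le\exp\{C\eta^2n\delta^2\omega_A(\delta)\}. \tag{3.3}$$

Take $\delta=\delta_n$ and a cut that attains $\omega(\delta_n)$. For small $\eta$, (3.3) bounds the total variation distance by $1/2$. For each of the finitely many cuts, (3.1) gives
$$\frac{\|G_\delta-G_0\|_\infty}{\eta\delta}\to\sup_t\Big|\int_0^t(\psi-p)g_0\Big|>0 .$$
Le Cam's two-point argument now proves (a).

Finally, let $\operatorname{Per}(A)<\infty$ and take $\delta=Rh$ with $R$ fixed. Then (3.3) is bounded, so $\mathbb P_{g_\delta}$ is contiguous to $\mathbb P_{g_0}$. Since $t_0$ is regular, $\psi=\psi(t_0)$ almost everywhere near $t_0$. Hence
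$$n^{1/3}[g_\delta(t_0)-g_0(t_0)]\to\eta Rg_0(t_0)(\psi(t_0)-p). \tag{3.4}$$

Keep the constants $W_i$ in $\mathbb H_n$ and $\tilde g_n^\circ$ at their values under $g_0$. By (3.2), $f_{i,\delta}-f_i$ is $O(h^2)$ in $L_1$, and also in essential supremum on a fixed neighborhood of $t_0$. So the increment of $\mathbb E_{g_\delta}\mathbb H_n-G_0$ between $t_0$ and any $x$ is $O(h^2)|x-t_0|$. This adds only $O(h)$ to the variable $\tilde K_n$ in (5.3), whose centered part has moments bounded uniformly on $\mathcal N$. Also $\mathbb H_n(1)=1+o_p(h)$. There is thus $M$, not depending on $R$, such that
$$\limsup_n\mathbb P_{g_\delta}\big(n^{1/3}|\tilde g_n^\circ(t_0)-g_0(t_0)|>M\big)\le1/4 .$$

If $\check g_n(t_0)$ is uniformly $n^{1/3}$-consistent, we may enlarge $M$, independently of $R$, so that the same bound holds for $n^{1/3}|\check g_n(t_0)-g_\delta(t_0)|$. If it also has the oracle property, contiguity gives $n^{1/3}[\check g_n(t_0)-\tilde g_n^\circ(t_0)]\to0$ in $\mathbb P_{g_\delta}$-probability. The limit in (3.4) is then at most $2M$ in absolute value for every $R$. This is impossible, since $0<p<1$. $\square$

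## 4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$

If $\nu=1$, some cut is an interval $[0,t]$ up to a null set. Multiplying $g_0$ on this interval by a constant greater than one, and renormalizing, gives a decreasing density with the same $f_i$. The monotone model is then not identifiable. Our main result concerns the remaining cases.

**Theorem 4.1.** *Suppose that Assumption 1 holds, that $\nu\ge2$, and that $t_0$ is regular.*

(a) *The NPMLE exists with probability tending to one, and $\hat g_n(t_0)-g_0(t_0)=O_p(n^{-1/3})$, both uniformly on $\mathcal N$.*

(b) *Suppose also that $s=2$, or that $\alpha_1\equiv\dots\equiv\alpha_s$. Then $\hat g_n$ has the oracle property at $t_0$ if and only if $\nu=\infty$. In that case*
$$n^{1/3}[\tilde g_n(t_0)-\hat g_n(t_0)]\xrightarrow{\mathbb P}0,$$
*and both estimators have the limit law (1.1).*

When $v_i\equiv1$, the second condition in (b) is proportional allocation, $\lambda_i=p_i$.

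We first outline the proof. Profiling out the density leaves a function of $s$ calibration parameters, with one score for each cut. We show that this score decreases with slope at least of order $\omega_{A_I}(h)$. Its value at the true parameter is $O_p(h\omega_{A_I}(h))$, which gives (a). For (b), a cancellation improves this $O_p$ to $o_p$.

Identify $\theta\in\mathbb R^s$ with the function equal to $\theta_i$ on $A_i$, and put $\Lambda_\theta(x)\triangleq\int_0^xe^\theta\rho_n$. Let $\Phi_\theta$ be the least majorant of $\mathbb F_n$ that is a concave function of $\Lambda_\theta$. By the min–max formula [15, Chapter 1], its left slope with respect to $\Lambda_\theta$ is
$$\gamma_\theta(x)=\inf_{y<x}\ \sup_{z\ge x}\frac{\mathbb F_n(z)-\mathbb F_n(y)}{\Lambda_\theta(z)-\Lambda_\theta(y)}. \tag{4.1}$$
Thus $\Phi_\theta$ is a distribution function with density $\phi_\theta\triangleq e^\theta\rho_n\gamma_\theta$. By (4.1), $\gamma_\theta$ is nonincreasing in each $\theta_i$, and
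$$\gamma_\theta\le e^{\|\theta-\theta'\|_\infty}\gamma_{\theta'}. \tag{4.2}$$

For integrable decreasing $g\ge0$, consider
$$\Psi_n(\theta,g)\triangleq\sum_i\lambda_{ni}\theta_i+\int\log g\,d\mathbb F_n-\int g\,d\Lambda_\theta .$$
Its maximum over $\theta$ is $n^{-1}\log L_n(g)$ plus a constant. Its maximizer over $g$ is $\gamma_\theta$, by Grenander's characterization [6] applied to the points $\Lambda_\theta(X_{ij})$. Hence the NPMLEs are exactly the densities $\gamma_{\hat\theta}/\int\gamma_{\hat\theta}$, where $\hat\theta$ maximizes $\ell_n(\theta)\triangleq\Psi_n(\theta,\gamma_\theta)$.

Adding a constant to $\theta$ does not change $\ell_n$, so we normalize by $\sum_ip_i\hat\theta_i=0$. An increment of $\ell_n$ from $\theta$ to $\theta'$ lies between the corresponding increments of $\Psi_n(\cdot,\gamma_\theta)$ and $\Psi_n(\cdot,\gamma_{\theta'})$. By (4.2), $\ell_n$ is therefore continuously differentiable. Its derivative in the direction $1_I$ is
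$$S_I(\theta)\triangleq\int_{A_I}d(\mathbb F_n-\Phi_\theta).$$

**Lemma 4.2.** *Let $\sum_ip_i\theta_i^*=0$ and $\Delta>0$. If $S_I(\theta^*+\Delta1_I)<0$ for every cut, then $\ell_n$ attains its maximum, and every normalized maximizer satisfies $\|\hat\theta-\theta^*\|_\infty\le s\Delta$.*

Let $c_1\triangleq\frac12\inf_{g\in\mathcal N}g(1)$. Call a pair $(x,y)\in A_I\times A_I^c$ with $0<y-x<\delta$ *good* if
$$\gamma_0(y)\ge c_1\quad\text{and}\quad\gamma_0(x)\le e^{\Delta/2}\gamma_0(y).$$

**Lemma 4.3.** *For $0<\Delta\le1$ and $\delta>0$,*
$$S_I(\Delta1_I)\le S_I(0)-c\Delta\delta^{-1}|\{\text{good pairs}\}| .$$

**Proposition 4.4.** *Under Assumption 1, $S_I(0)=O_p(h\omega_{A_I}(h))$ uniformly on $\mathcal N$. If $\operatorname{Per}(A_I)=\infty$, and either $s=2$ or $\alpha_1\equiv\dots\equiv\alpha_s$, then $S_I(0)=o_p(h\omega_{A_I}(h))$.*

The next lemma, proved in the Appendix, transfers results on $\hat\theta$ to the density.

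**Lemma 4.5.** *Under Assumption 1, let $t_0\in A_i$ be regular. Then $\tilde g_n^\circ(t_0)$ has the limit law (1.1). For any random vector $\hat u=O_p(1)$ and any fixed $t\in[0,1]$,*
$$n^{1/3}[\gamma_{h\hat u}(t_0)-\tilde g_n^\circ(t_0)]=-g_0(t_0)\hat u_i+o_p(1),$$
$$\int_0^t\gamma_{h\hat u}=G_0(t)-h\int_0^t\hat u\,g_0+o_p(h).$$

The cancellation in Proposition 4.4 comes from a Gaussian model. Fix $0<c_0<C_0$. Let $\pi=(r,\sigma,\beta)$, where $r:\mathbb R\to[c_0,C_0]$ is measurable and $\sigma,\beta\in[c_0,C_0]$. Put
$$\Omega(t)\triangleq\int_0^tr,\qquad Y(t)\triangleq\sigma B(\Omega(t))-\beta\int_0^tx\,r(x)\,dx .$$
Let $\hat Y$ be the least concave majorant of $Y\circ\Omega^{-1}$, with left derivative $\hat Y'$. The bias of the slope and the mean gap are
$$b_\pi(t)\triangleq\mathbb E\hat Y'(\Omega(t))+\beta t,\qquad d_\pi(t)\triangleq\mathbb E[\hat Y(\Omega(t))-Y(t)] .$$
Recentering at $t$ shows that these are the values at $0$ for the weight $r(t+\cdot)$. Both are bounded, by Lemma 5.1(a).

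**Lemma 4.6.** *The function $d_\pi$ is absolutely continuous, with $d_\pi'=rb_\pi$ almost everywhere. There is $C=C(c_0,C_0)$ such that, for every bounded interval $J$,*
$$\Big|\int_Jrb_\pi\Big|\le C\qquad\text{and}\qquad\Big|\int_Jb_\pi\Big|\le C .$$

We prove Lemma 4.6 and Proposition 4.4 first, then Lemmas 4.2 and 4.3, and then the theorem.

*Proof of Lemma 4.6.* The increment of $\hat Y\circ\Omega-Y$ over $J$ is $\int_J[\hat Y'(\Omega(t))+\beta t]r(t)\,dt$ minus a centered Gaussian variable. Taking expectations gives $d_\pi'=rb_\pi$ and the first bound.

For $y\in\mathbb R$, let $T(y)$ be the largest maximizer of $Y(t)+\beta y\Omega(t)$. The increment of this process from $y$ to $y+t$ is at most $K(1+|t|)-ct^2$, where each moment of $K$ is bounded uniformly in $y$. Hence each moment of $|T(y)-y|$ is bounded uniformly in $y$. We claim that
$$\mathbb ET(y)=y. \tag{4.3}$$

In the variable $z=\Omega(t)$, the process is $\sigma B(z)+H(z)$, where $H'(z)=-\beta(\Omega^{-1}(z)-y)$ is Lipschitz. Its maximum is attained at $U=\Omega(T(y))$. For every $\tau$,
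$$\sup_z\{\sigma B(z)+H(z+\tau)\}-\sup_z\{\sigma B(z)+H(z)\}\ge H(U+\tau)-H(U)\ge\tau H'(U)-C\tau^2 .$$
The left side has mean zero, because $B(\cdot-\tau)-B(-\tau)$ is a two-sided Brownian motion and $\mathbb EB(-\tau)=0$. Letting $\tau\to0$ from both sides gives $\mathbb EH'(U)=0$, which is (4.3).

Now put $k(t,y)\triangleq\mathbb P(T(y)<t)-1\{y<t\}$. The switch relation states that $T(y)<t$ if and only if $\hat Y'(\Omega(t))<-\beta y$. Together with (4.3), it gives
$$\int k(t,y)\,dy=-b_\pi(t)/\beta,\qquad\int k(t,y)\,dt=0 .$$
Moreover, $|k(t,y)|\le\mathbb P(|T(y)-y|\ge|t-y|)\le C(1+|t-y|)^{-3}$. By Fubini's theorem,
$$-\frac1\beta\int_Jb_\pi=\iint_{t\in J,\,y\notin J}k-\iint_{t\notin J,\,y\in J}k .$$
Both terms on the right are bounded uniformly in $J$. $\square$

*Proof of Proposition 4.4.* For $u\in\mathbb R^s$ define
$$\xi_n(x,u)\triangleq\frac{\gamma_{hu}(x)-g_0(x)}h,\qquad D_n(x,u)\triangleq\frac{\Phi_{hu}(x)-\mathbb F_n(x)}{h^2}, \tag{4.4}$$
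omitting $u$ when it is zero. Write $\psi=1_{A_I}$ and $\bar\omega=\omega_{A_I}(h)$, so that $\bar\omega\ge ch$.

The part of $-S_I(0)=\int\psi\,d(\Phi_0-\mathbb F_n)$ outside $(h,1-h]$ is $O_p(h^2)$, by Lemma 5.2(b) and Chebyshev's inequality. On $(h,1-h]$, write $\psi=(\psi-\psi_h)+\psi_h$ and integrate the second term by parts. The boundary terms are $O_p(h^2)$ by Lemma 5.2(a). The integral of $\psi-\psi_h$ against $\mathbb F_n-\bar F_n$ has variance at most $Ch^3\bar\omega$. Therefore
$$-S_I(0)/h=Q_n+O_p\big((h\bar\omega)^{1/2}\big),\qquad Q_n\triangleq\int_h^{1-h}\big\{(\psi-\psi_h)\rho_n\xi_n-h\psi_h'D_n\big\}.$$
Lemmas 2.1(b) and 5.2(a) give $\mathbb E|Q_n|\le C\bar\omega$. This proves the first assertion.

Now let $\operatorname{Per}(A_I)=\infty$, so that $h=o(\bar\omega)$. The functions $(\psi-\psi_h)\rho_n/\bar\omega$ and $h\psi_h'/\bar\omega$ are bounded in $L_1$ and are $o(1/h)$ in supremum norm. Lemma 5.3(c) gives $Q_n-\mathbb EQ_n=o_p(\bar\omega)$. It remains to show that $\mathbb EQ_n=o(\bar\omega)$.

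Fix $\varepsilon>0$ and take $\eta$ from Lemma 5.3(b). Partition $[0,1]$ into finitely many fixed intervals of length at most $\eta$. For one of them, let $y$ be its midpoint and let $J$ be its intersection with $[h/\eta,1-h/\eta]$. Let $\pi=\pi(n,y)$ be as in that lemma.

On each $J$, replace $\rho_n(x)\mathbb E\xi_n(x)$ by $(rb_\pi)(x/h)$, and replace $\mathbb ED_n(x)$ by $d_\pi(x/h)$. Discard the two end intervals. The total change in $\mathbb EQ_n$ is at most $C\varepsilon\bar\omega+Ch/\eta$. Since $d_\pi'=rb_\pi$, the contribution of $J$ becomes
$$\int_J\psi(x)\,(rb_\pi)(x/h)\,dx-\Big[h\psi_h(x)d_\pi(x/h)\Big]_{\partial J}.$$
The second term is $O(h)$.

If $r$ is constant, then $d_\pi$ is constant, so the first term vanishes. Otherwise $s=2$ and $\alpha_1(y)\ne\alpha_2(y)$. Taking $I=\{1\}$ without loss of generality, we have
$$\psi(x)\,r(x/h)=\alpha_1(y)\,\frac{r(x/h)-\alpha_2(y)}{\alpha_1(y)-\alpha_2(y)} .$$
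This is a linear combination of $1$ and $r(x/h)$, with coefficients that do not depend on $n$. The two bounds in Lemma 4.6 then show that the first term is $O(h)$.

Hence $\limsup|\mathbb EQ_n|/\bar\omega\le C\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

*Proof of Lemma 4.2.* By (4.1), $S_I$ is nondecreasing in $\theta_j$ for $j\notin I$. Since $S_I=-S_{I^c}$, it is nonincreasing in $\theta_i$ for $i\in I$.

Suppose that two consecutive ordered coordinates of $\theta-\theta^*$ differ by more than $\Delta$, and let $I$ index the coordinates above this gap. After adding a constant to $\theta$, we have $\theta-\theta^*\ge\Delta$ on $I$ and $\theta-\theta^*\le0$ off $I$. Thus $S_I(\theta)\le S_I(\theta^*+\Delta1_I)<0$.

Lowering the coordinates in $I$ together, until the gap equals $\Delta$, therefore strictly increases $\ell_n$. It leaves the other gaps unchanged. So the maximum is attained on the compact set of normalized vectors whose gaps are all at most $\Delta$, and at no other normalized vector. $\square$

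*Proof of Lemma 4.3.* Put $\theta=\Delta1_I$. Both $\gamma_0$ and $\gamma_\theta$ are positive exactly on $(0,\max X_{ij}]$. On this interval let
$$\zeta\triangleq\log(\phi_\theta/\phi_0)=\Delta1_{A_I}+\log\gamma_\theta-\log\gamma_0 .$$
Since $e^{-\Delta}\gamma_0\le\gamma_\theta\le\gamma_0$, we have $|\zeta|\le\Delta$.

For a decreasing left-continuous step function $\chi$, summation by parts gives $\int\chi\,d(\Phi_\theta-\mathbb F_n)\ge0$, with equality when $\chi=\log\gamma_\theta$. The same holds with $0$ in place of $\theta$. Hence $\int(\log\gamma_\theta-\log\gamma_0)(\phi_\theta-\phi_0)\le0$, and so
$$\Delta[S_I(0)-S_I(\theta)]\ge\int\zeta(\phi_\theta-\phi_0)\ge e^{-1}\int\zeta^2\phi_0 .$$

For a good pair, monotonicity of $\gamma_\theta$ gives $\zeta(x)-\zeta(y)\ge\Delta/2$. Thus $(\zeta^2\phi_0)(x)+(\zeta^2\phi_0)(y)\ge c\Delta^2$. The integral of the left side over the good pairs is at most $2\delta\int\zeta^2\phi_0$, which proves the lemma. $\square$

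*Proof of Theorem 4.1.* (a) Take $\Delta=Mh$ and $\delta=h$, with $M$ large and fixed. For large $n$, a pair in $P(h,1)$ is good whenever $|\xi_n(x)|$ and $|\xi_n(y)|$ are at most $cM$. By Lemma 5.2(a), it fails to be good with probability at most $C/M$.

By Markov's inequality, the good pairs fill at least half of $P(h,1)$ with probability at least $1-2C/M$. On that event, Lemmas 2.1(c) and 4.3 give
$$S_I(Mh1_I)\le S_I(0)-cMh\,\omega_{A_I}(h).$$
By Proposition 4.4, the right side is negative for all cuts with probability arbitrarily close to one, once $M$ and then $n$ are large. Lemma 4.2 gives existence and $\hat\theta=O_p(h)$.

By Lemma 5.2(a) and (b), $\gamma_0(t_0)=g_0(t_0)+O_p(h)$ and $\int\gamma_0=1+O_p(h)$. Now (4.2) gives the rate of $\hat g_n(t_0)$. Every bound used is uniform on $\mathcal N$.

(b) If $\nu<\infty$, the oracle property fails by part (a) and Theorem 3.1(b).

Let $\nu=\infty$. Fix $a>0$ and $0<\varepsilon<a/2$. Take $\eta$ from Lemma 5.3(b), decreased if necessary to a power of $1/2$. Put $\Delta=ah$ and $\delta=\eta h$. Each pair in $P(\delta,\eta^{-2})$ fails to be good with probability at most $\varepsilon+Ch$. Also $\omega_{A_I}(\delta)\ge\eta\,\omega_{A_I}(h)$ by Lemma 2.1(a). As above, with probability at least $1-2\varepsilon-o(1)$,
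$$S_I(ah1_I)\le S_I(0)-ca\eta h\,\omega_{A_I}(h).$$

By Proposition 4.4, the right side is negative with probability tending to one. Since $\varepsilon$ is arbitrary, $\mathbb P(S_I(ah1_I)<0)\to1$ for every $a>0$ and every cut. Lemma 4.2 gives $\hat\theta=o_p(h)$, and Lemma 4.5 gives the oracle property. The remaining assertions follow from Theorem 3.1(b) and Lemma 4.5. $\square$

## 5. Tightness and convergence of the local processes

This section supplies the local results used above. They require no regularity of the strata. The constants $c_0,C_0$ are chosen so that $[c_0,C_0]$ contains all the weights, slopes and scale parameters that occur.

A *diagram* is a pair of functions on a closed interval containing $[-1,1]$, of the form
$$\Omega(t)=\int_0^tr,\qquad Y(t)=Z(t)+\int_0^tm\,d\Omega .$$
Here $r$ and $-m'$ take values in $[c_0,C_0]$, $m(0)=Z(0)=0$, and
$$K\triangleq1+\sup_t\frac{|Z(t)|}{1+|t|}<\infty .$$
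Let $\hat Y$ be the least concave majorant of $Y\circ\Omega^{-1}$. The *slope* of the diagram is $\xi\triangleq\hat Y'(0)$, and its *gap* is $D\triangleq\hat Y(0)$. The next lemma is proved in the Appendix.

**Lemma 5.1.** (a) *Every diagram satisfies $|\xi|+D\le CK^2$.*

(b) *Let random diagrams have $K_k=O_p(1)$ and domains tending to $\mathbb R$. Suppose that they converge in distribution, uniformly on compacta, to a diagram with nonrandom $\Omega$ and $m$, and with $Z=\sigma B\circ\Omega+L$, where $\sigma>0$ and $L$ is a nonrandom Lipschitz function. Then $D>0$ almost surely and $(\xi_k,D_k)\xrightarrow{d}(\xi,D)$, jointly for jointly convergent sequences. If $z_k\to0$, then $\hat Y_k'(z_k)-\xi_k\xrightarrow{\mathbb P}0$.*

We use the maximal inequality of [17, Theorem 2.14.1]. Applied to each sample, it gives, for bounded measurable $f$ and $p\ge2$,
$$\Big\|\sup_J\Big|\int_Jf\,d(\mathbb F_n-\bar F_n)\Big|\Big\|_p\le C_pn^{-1/2}\Big\|\Big(\int f^2d\mathbb F_n\Big)^{1/2}\Big\|_p, \tag{5.1}$$
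where $J$ ranges over intervals. Define
$$Z^f_{n,x}(t)\triangleq h^{-2}\int_x^{x+ht}f\,d(\mathbb F_n-\bar F_n).$$
Restrict $f$ to $[x-2^jh,x+2^jh]$ in (5.1) and use binomial moment bounds. This gives $\|\sup_{|t|\le2^j}|Z^f_{n,x}(t)|\|_p\le C_p\|f\|_\infty2^{j/2}$ for $j\ge0$. Summing over dyadic shells, we obtain, uniformly in $x$ and on $\mathcal N$,
$$\Big\|\sup_t\frac{|Z^f_{n,x}(t)|}{1+|t|}\Big\|_p\le C_p\|f\|_\infty. \tag{5.2}$$

For $x\in[h,1-h]$, put $m_x(t)\triangleq[g_0(x+ht)-g_0(x)]/h$. The *oracle diagram* has
$$r=1,\qquad m=m_{t_0},\qquad Z(t)=h^{-2}\big[\mathbb H_n-G_0\big]_{t_0}^{t_0+ht}.$$
Denote its $K$ by $\tilde K_n$. Lemma 5.1(a) gives the deterministic bound
$$n^{1/3}|\mathbb H_n(1)\tilde g_n^\circ(t_0)-g_0(t_0)|\le C\tilde K_n^2 . \tag{5.3}$$
Under $g_0$, we have $Z=Z_{n,t_0}^{1/\rho_n}$, so $\tilde K_n$ has bounded moments by (5.2).

The variables $\xi_n(x,u)$ and $D_n(x,u)$ in (4.4) are the slope and gap of the diagram with $m=m_x$ and
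$$r(t)=(e^{hu}\rho_n)(x+ht),\qquad Z(t)=Z^1_{n,x}(t)-\int_0^t\Big(\frac{e^{hu}-1}h\,\rho_ng_0\Big)(x+ht')\,dt'. \tag{5.4}$$
Let $K_n(x)$ be its $K$ when $u=0$.

**Lemma 5.2.** *Under Assumption 1, the following hold for fixed $M$ and large $n$. Parts* (a) *and* (b) *are uniform on $\mathcal N$.*

(a) *For $x\in[h,1-h]$ and $\|u\|_\infty\le M$,*
$$|\xi_n(x,u)|+D_n(x,u)\le C(K_n(x)+M)^2,\qquad\mathbb EK_n(x)^p\le C_p\ \text{ for all }p\ge1 .$$

(b) $\displaystyle\sup_{\|u\|_\infty\le M}\int_{[0,2h]\cup[1-2h,1]}|\phi_{hu}-\rho_ng_0|=O_p(h^2)$.

(c) *For every fixed bounded measurable $\chi$,* $\displaystyle\sup_{\|u\|_\infty\le M}\Big|\int\chi(\phi_{hu}-\rho_ng_0)\Big|=o_p(h)$.

*Proof.* Part (a) follows from Lemma 5.1(a), (5.2) and (5.4).

For (b), drop the subscript $hu$. Since $\gamma\ge\gamma(2h)$ on $(0,2h]$,
$$\int_0^{2h}|\gamma-g_0|\,d\Lambda\le\int_0^{2h}(\gamma-g_0)\,d\Lambda+2\int_0^{2h}|\gamma(2h)-g_0|\,d\Lambda .$$
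The first term equals $h^2D_n(2h,u)+(\mathbb F_n-\bar F_n)(2h)+O(h^2)$. By (a), both terms are $O_p(h^2)$ uniformly in $u$. Replacing $g_0\,d\Lambda$ by $\rho_ng_0\,dx$ costs $O(h^2)$. The other end is treated in the same way, using $\Phi(1)=\mathbb F_n(1)$.

For $\chi=1_{[0,x]}$, the integral in (c) is $h^2D_n(x,u)+(\mathbb F_n-\bar F_n)(x)$. So (c) holds for step functions. For general $\chi$, parts (a) and (b) bound the supremum by $O_p(h^2)$ plus a nonnegative variable with mean at most $C_Mh\|\chi\|_1$. Approximating $\chi$ in $L_1$ by step functions completes the proof. $\square$

For $y\in[0,1]$, let
$$\pi(n,y)\triangleq\big(r,\ g_0(y)^{1/2},\ |g_0'(y)|\big),$$
where $r(t)=\alpha_i(y)$ if $ht\in A_i$, and $r(t)=\alpha_s(y)$ if $ht\notin[0,1]$. This Gaussian model keeps the exact strata and freezes the continuous coefficients at $y$.

**Lemma 5.3.** *Suppose that Assumption 1 holds, and fix $u\in\mathbb R^s$.*

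(a) *Let $x_n\to x_*$ and $\min(x_n,1-x_n)/h\to\infty$. Suppose that $\int_0^t1_{A_i}(x_n+ht')\,dt'\to\int_0^te_i$ for all $i$ and $t$. Then $(\xi_n(x_n,u),D_n(x_n,u))$ converges in distribution, and with all moments, to the slope and gap of the diagram with*
$$r=\sum_i\alpha_i(x_*)e_i,\qquad m(t)=g_0'(x_*)t,$$
$$Z(t)=g_0(x_*)^{1/2}B(\Omega(t))-g_0(x_*)\int_0^t\sum_iu_i\alpha_i(x_*)e_i .$$

(b) *For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that the following hold for $n\ge1/\eta$ and $x\in[h/\eta,1-h/\eta]$. If $|y-x|\le\eta$ and $\pi=\pi(n,y)$, then*
$$|\rho_n(x)\mathbb E\xi_n(x)-(rb_\pi)(x/h)|+|\mathbb ED_n(x)-d_\pi(x/h)|\le\varepsilon .$$
*If $x\le y\le x+\eta h$, then $\mathbb P(\gamma_0(x)>e^{\varepsilon h}\gamma_0(y))\le\varepsilon$.*

(c) *Let $\Pi_n$ be nonrandom signed measures on $[h,1-h]$, with bounded total variation and $\sup_x|\Pi_n|([x,x+h])\to0$. Then the variances of $\int\xi_n(\cdot,u)\,d\Pi_n$ and $\int D_n(\cdot,u)\,d\Pi_n$ tend to zero.*

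*Proof.* (a) The covariance of $Z^1_{n,x_n}(t)$ and $Z^1_{n,x_n}(t')$ is $h^{-1}$ times the $\bar F_n$-mass of the overlap of the two intervals, plus $O(h)$. It converges to the covariance of $g_0(x_*)^{1/2}B\circ\Omega$.

Apply to each sample the central limit theorem for classes changing with $n$ [17, Theorem 2.11.22]. Besides convergent covariances, it requires a uniform entropy bound, $L_2$-equicontinuity, and envelopes that have bounded second moments and satisfy Lindeberg's condition. These hold because the functions are $\pm h^{-1/2}$ times indicators of intervals of length $O(h)$, the $f_i$ are bounded, and $nh\to\infty$.

The nonrandom terms in (5.4) converge uniformly on compacta. Lemma 5.1(b) now gives convergence in distribution, and Lemma 5.2(a) gives convergence of moments.

(b) Suppose that an assertion fails along a sequence with $\eta\to0$. By the Arzelà–Ascoli theorem, some subsequence satisfies the hypotheses of (a). Along it, the Gaussian diagrams $\pi(n,y)$ recentered at $x/h$ have the same limit as the empirical diagrams with $u=0$. Their variables $K$ also have bounded moments, and $\rho_n(x)-r(x/h)\to0$. So the first assertion cannot fail.

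For the second, Lemma 5.1(b) gives $\gamma_0(x)-\gamma_0(y)=o_p(h)$, while $\gamma_0(x)\to g_0(x_*)>0$ in probability. So it cannot fail either.

(c) Let two sequences be as in (a), with $|x_n-x_n'|/h\to\infty$. The corresponding processes converge jointly. Their limits are independent, since the cross-covariances are $O(h)$.

The subsequence argument then gives, for each $\varepsilon>0$, an $R$ with the following property. If $n\ge R$ and the points $0,x,x',1$ are at mutual distance at least $Rh$, the covariance of the integrands at $x$ and $x'$ is at most $\varepsilon$ in absolute value. The remaining pairs have $|\Pi_n|\otimes|\Pi_n|$-measure tending to zero, and all covariances are bounded. $\square$

## 6. A counterexample with three samples

Read stratum indices modulo $s$, and let
$$A_i=\bigcup_{k\ge1,\ k\equiv-i}(2^{-k},2^{-k+1}], \tag{6.1}$$
with the point $0$ assigned arbitrarily. From left to right, the strata repeat in the cyclic order $1,2,\dots,s$. Every cut has infinite perimeter. By Theorem 3.1, $\tilde g_n$ has the limit law (1.1) at every regular point.

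Put $a_i\triangleq\alpha_i(0)$, $\sigma^2\triangleq g_0(0)$ and $\beta\triangleq|g_0'(0)|$. Let $\mu(a,a',\kappa)$ be the expected value at $0$ of the least concave majorant of
$$V(z)\triangleq\sigma B(z)-\frac{\beta z^2}{2}\Big(\frac{1\{z<0\}}{a}+\frac{1\{z>0\}}{a'}\Big)-\frac{\sigma^2\kappa}2|z| . \tag{6.2}$$

**Theorem 6.1.** *Suppose that Assumption 1 holds with the strata (6.1). There is a unique $u^*\in\mathbb R^s$ such that $\sum_ip_iu_i^*=0$ and*
$$\mu(a_i,a_{i+1},u^*_{i+1}-u^*_i)\quad\text{does not depend on }i .$$
*For every regular $t_0\in A_i$ and every $t\in[0,1]$,*
$$n^{1/3}[\hat g_n(t_0)-\tilde g_n(t_0)]\xrightarrow{\mathbb P}-g_0(t_0)u_i^*,\qquad n^{1/3}\int_0^t(\hat g_n-g_0)\xrightarrow{\mathbb P}-\int_0^tu^*g_0 .$$
*Moreover, $u^*=0$ if and only if $a_{i-1}=a_{i+1}$ for all $i$.*

The last condition always holds for $s=2$. For $s=3$ it requires $a_1=a_2=a_3$. If it fails, the equivalence and the limit law (1.1) fail for the NPMLE on at least two strata. Its distribution function then also misses the optimal rate $\delta_n=o(n^{-1/3})$.

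For a concrete instance, take $s=3$, $v_i\equiv1$, equal sample sizes and $g_0(x)=3/2-x$. Then $(p_1,p_2,p_3)=(7,10,4)/21$ and $a_i=1/(3p_i)$, so $u^*\ne0$.

*Proof.* We first study $\mu$. By Lemma 5.1(b), the value of the majorant at $0$ is almost surely positive. It therefore equals
$$\max_{y<0<z}\frac{zV(y)-yV(z)}{z-y},$$
and the maximum is attained. It follows that $\mu$ is strictly increasing in $a$ and in $a'$, and strictly decreasing in $\kappa$. Reflecting $z$ shows that $\mu$ is symmetric in $(a,a')$.

As a function of $\kappa$, $\mu$ is finite and convex, hence continuous. Taking $y=-1$ and $z=1$ shows that $\mu\to\infty$ as $\kappa\to-\infty$. Dominated convergence gives $\mu\le\mathbb E\sup V\to0$ as $\kappa\to\infty$.

Thus $\mu_i\triangleq\mu(a_i,a_{i+1},\cdot)$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. There is a unique $\bar\mu>0$ with $\sum_i\mu_i^{-1}(\bar\mu)=0$. The equations $u^*_{i+1}-u_i^*=\mu_i^{-1}(\bar\mu)$ and the normalization determine $u^*$.

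We have $u^*=0$ exactly when the $\mu_i(0)$ are all equal. By symmetry, this means that $\mu(a_{i-1},a_i,0)=\mu(a_{i+1},a_i,0)$ for all $i$. By strict monotonicity, this is equivalent to $a_{i-1}=a_{i+1}$ for all $i$.

Next we compute the scores at $hu$, for fixed $u$. Let $x_k=2^{-k}$ and $N=\lfloor\log_2(1/h)\rfloor$, so that $h\le x_N<2h$. By Lemma 5.2(b) and Chebyshev's inequality, the interval $[0,x_N]$ contributes $O_p(h^2)$ to $S_{\{i\}}(hu)$. Each interval $(x_k,x_{k-1}]\subset A_i$ with $k\le N$ contributes exactly
$$h^2[D_n(x_k,u)-D_n(x_{k-1},u)].$$

Say that $x_k$ has type $i$ if $A_i$ is on its left and $A_{i+1}$ is on its right. Along points of type $i$ with $k\to\infty$ and $N-k\to\infty$, Lemma 5.3(a) applies with $x_*=0$. Up to a linear function of $z=\Omega(t)$, the limiting diagram is (6.2) with parameters $(a_i,a_{i+1},u_{i+1}-u_i)$. Hence
$$\mathbb ED_n(x_k,u)\to\mu_i(u_{i+1}-u_i).$$

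These means are uniformly bounded. Apply Lemma 5.3(c) to the measure with mass $1/N$ at each point of type $i$ with $1\le k\le N$. We obtain
$$\frac{s}{Nh^2}S_{\{i\}}(hu)\xrightarrow{\mathbb P}\mu_{i-1}(u_i-u_{i-1})-\mu_i(u_{i+1}-u_i).$$

Take $u=u^*+\varepsilon1_I$ with $\varepsilon>0$, and sum over $i\in I$. With $\kappa_i=u^*_{i+1}-u^*_i$, the limit is
$$\sum_{i\notin I,\ i+1\in I}\mu_i(\kappa_i+\varepsilon)-\sum_{i\in I,\ i+1\notin I}\mu_i(\kappa_i-\varepsilon).$$
The two sums have the same positive number of terms. Every term of the first is below $\bar\mu$, and every term of the second is above $\bar\mu$. So the limit is negative for every cut.

Lemma 4.2, with $\theta^*=hu^*$ and $\Delta=\varepsilon h$, now gives $\hat\theta/h\to u^*$ in probability. The two stated limits follow from Lemma 4.5 and the oracle property of $\tilde g_n$. $\square$

## 7. Discussion

Overlap is not necessary for the conclusions of [3]. Under Assumption 1, an estimator that is $n^{1/3}$-consistent uniformly on $\mathcal N$ can behave as if the normalizing constants were known exactly when every cut has infinite perimeter. The Grenander-type estimator of Section 3 then does so for every $s$. The NPMLE does so for two samples, but can fail for three, because Lemma 4.6 supplies only two identities.

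We have not derived the limit law of the NPMLE when $2\le\nu<\infty$, or classified all designs with $s\ge3$ for which it has the oracle property. The strata here are fixed, and infinite perimeter should be read as an idealization of fine interleaving. In the example (6.1), only of order $\log n$ boundaries are resolved by the data, so the convergence in Theorem 6.1 may be slow.

## Appendix A: Proofs of auxiliary lemmas

*Proof of Lemma 2.1.* Put $V(z)=\int_0^{1-z}|\psi(x+z)-\psi(x)|\,dx$. Then $\omega_A(\delta)=\delta^{-1}\int_0^\delta V$. The first two assertions of (a) follow from $V(2z)\le2V(z)$ and $V(0+)=0$. If the perimeter is finite, then $V(z)=z\operatorname{Per}(A)$ for small $z$. Hence $\omega_A(\delta)=\delta\operatorname{Per}(A)/2$ for small $\delta$.

For (b), let $k_\delta(x,\cdot)$ be the probability density on $[0,1]$ proportional to $(1-(x-y)^2/\delta^2)_+^2$. Set $\psi_\delta(x)=\int k_\delta(x,y)\psi(y)\,dy$. We have
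$$k_\delta+\delta|\partial_xk_\delta|\le C\delta^{-1}1\{|x-y|<\delta\}.$$
The quantities $\psi_\delta(x)-\psi(x)$ and $\psi_\delta'(x)$ are the integrals of $\psi(y)-\psi(x)$ against $k_\delta$ and $\partial_xk_\delta$, respectively. This proves (b).

If $\omega_A(\delta)/\delta$ is bounded along a sequence $\delta\to0$, then (b) makes $\psi$ an $L_1$-limit of functions of uniformly bounded variation. By Helly's theorem, $\psi$ has a version of bounded variation, so its perimeter is finite. This completes (a).

For (c), split the pairs counted by $\delta\omega_A(\delta)$ according to whether $x<y$ or $x>y$. The two areas differ by
$$\Big|\int_0^\delta\int_0^{1-z}[\psi(x)-\psi(x+z)]\,dx\,dz\Big|\le\delta^2/2 .$$
If $\operatorname{Per}(A)\ge2$, then $\omega_A(\delta)\ge\delta$ for small $\delta$. So the pairs with $x<y$ have area at least $\delta\omega_A(\delta)/4$. Removing those within $R\delta$ of $0$ or $1$ costs at most $2R\delta^2$, which is negligible if the perimeter is infinite. If it is finite, the cost is zero for small $\delta$. $\square$

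*Proof of Lemma 5.1.* Write $\bar Y=Y\circ\Omega^{-1}$. Then $\bar Y(z)\le CK(1+|z|)-cz^2$ everywhere, and $\bar Y\ge-CK$ on $[-c_0,c_0]$.

Consider the least concave majorant of $\bar Y$ restricted to any interval containing $[-c_0,c_0]$. It is bounded by $CK^2$ in absolute value on $[-c_0,c_0]$. Its slopes on $[-c_0/2,c_0/2]$ are therefore bounded by $CK^2$. This proves (a).

Its tangent lines at points of $[-c_0/2,c_0/2]$ also dominate $\bar Y$ for $|z|\ge C'K^2$. Hence restricting $\bar Y$ to $[-R,R]$ does not change its majorant on $[-c_0/2,c_0/2]$, provided that $R\ge C'K^2$.

For the limit diagram in (b), $\limsup_{z\downarrow0}\bar Y(z)/z=\infty$ almost surely. Thus $D>0$, and the majorant is linear near $0$. Since $K_k=O_p(1)$, all diagrams may be restricted to a fixed interval $[-R,R]$, with arbitrarily small probability of error. On that interval, taking the least concave majorant is a contraction in supremum norm.

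If concave functions converge uniformly near a point where the limit is differentiable, their one-sided derivatives converge along any sequence tending to that point. The extended continuous mapping theorem now gives (b). $\square$

*Proof of Lemma 4.5.* Put $\alpha=\alpha_i(t_0)$ and $\beta=|g_0'(t_0)|$. Since $t_0$ is a density point of $A_i$, the diagram (5.4) with $x=t_0$ and $u=\hat u$ satisfies
$$\Omega(t)=\alpha t+o_p(1),\qquad Y(t)+g_0(t_0)\hat u_i\,\Omega(t)=Z^1_{n,t_0}(t)-\alpha\beta t^2/2+o_p(1),$$
uniformly on compacta.

Apply (5.1) to $f=(\alpha/\rho_n-1)1_{[t_0-Rh,\,t_0+Rh]}$, for which $\int f^2d\bar F_n=o(h)$. This gives $\alpha Z^{1/\rho_n}_{n,t_0}-Z^1_{n,t_0}\to0$ in probability, uniformly on compacta. Hence the oracle diagram, with both coordinates multiplied by $\alpha$, has the same expansion. This rescaling does not change its slope.

By Lemma 5.1(b) and the convergence in the proof of Lemma 5.3(a), the two variables
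$$\xi_n(t_0,\hat u)+g_0(t_0)\hat u_i\qquad\text{and}\qquad n^{1/3}[\mathbb H_n(1)\tilde g_n^\circ(t_0)-g_0(t_0)]$$
converge jointly to the same limit. This limit is the slope at $0$ of the least concave majorant of $(g_0(t_0)/\alpha)^{1/2}B(t)-\beta t^2/2$. By the switch relation and Brownian scaling, it has the law of $(4g_0(t_0)\beta/\alpha)^{1/3}\mathbb Y$. Since $\mathbb H_n(1)=1+O_p(n^{-1/2})$, the limit law and the first expansion follow.

Finally, on $A_j$ we have $\gamma_{h\hat u}=e^{-h\hat u_j}W_j\phi_{h\hat u}/(\lambda_{nj}v_j)$. Lemma 5.2(c), with $\chi=1_{A_j\cap[0,t]}/v_j$, gives
$$\int_{A_j\cap[0,t]}\gamma_{h\hat u}=e^{-h\hat u_j}\int_{A_j\cap[0,t]}g_0+o_p(h).$$
Summing over $j$ proves the second expansion. $\square$
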